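\documentclass[11pt,reqno]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=2.7cm]{geometry}

\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\mathrm d}
\newcommand{\supp}{\mathrm{supp}}
\newcommand{\Ent}{\mathrm{Ent}}

\newtheorem{teo}{Theorem}[section]
\newtheorem{lem}[teo]{Lemma}
\newtheorem{cor}[teo]{Corollary}
\newtheorem{pro}[teo]{Proposition}
\theoremstyle{definition}
\newtheorem{rem}[teo]{Remark}
\newtheorem{defn}[teo]{Definition}
\numberwithin{equation}{section}

\title{The timing of life history events\\ under repeated disturbances of random strength}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a population in which early individuals have a competitive advantage but are more exposed to disturbances. Bertacchi, Zucca and Ambrosini proved that there is exactly one equilibrium distribution of arrival dates when competition is exponential and the season has a single disturbance, of fixed strength, whose date has a density. We remove these restrictions. We prove existence and uniqueness for any number of disturbances, with arbitrarily dependent dates and strengths, and for any positive $C^1$ competition function which has negative derivative and vanishes at infinity. We also describe the support and the atoms of the equilibrium, and show that massive arrival on the first date is governed by a threshold in the strength of competition.

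We then ask whether the equilibrium is evolutionarily stable in the sense of Maynard Smith. In the model of Bertacchi, Zucca and Ambrosini it is, for all values of the parameters: the residents do strictly better than every mutant, whatever its frequency. The same holds for repeated disturbances if competition is exponential and sufficiently weak and no fixed date is struck with positive probability. Some restriction is necessary: we exhibit a single disturbance, weakening along the season, for which no evolutionarily stable strategy exists.
\end{abstract}

\section{Introduction}\label{sec:intro}

A migratory bird which reaches the breeding grounds ahead of the others has first choice of territory (see \cite{Kokko}). It must also live through every storm and frost that the spring still has in store. Seedlings and emerging insects face a similar dilemma. The value of being early depends on what the others do, so the outcome is the equilibrium of a game, and typically consists of a whole distribution of dates.

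Iwasa and Levin \cite{IL} determined this distribution when one disturbance, at a random date, kills all the individuals present. Bertacchi, Zucca and Ambrosini \cite{BZA} allowed a fraction $p$ to survive. In their model fitness decays exponentially, at rate $a$, in the number of living predecessors, and the date of the disturbance has a compactly supported density. Their main result \cite[Theorem 3.5]{BZA} gives a unique equilibrium and a threshold $a_M(p)$ above which a positive fraction of the population arrives on the first available date. To our knowledge it is the most general result on this model, and it is our starting point.

That theorem leaves two questions open. The first concerns the environment. A season may contain several disturbances, of different strengths, and these may be correlated. The proof in \cite{BZA} reduces the equilibrium condition to a separable differential equation, and this reduction uses both the exponential form of competition and the fact that there is only one disturbance. The second question concerns stability. The strategies called evolutionarily stable in \cite{BZA} are those under which no date is better than the dates in use. Under such a strategy infinitely many mutants are neutral to first order. Whether they are eliminated depends on the second condition of Maynard Smith \cite{MS}, which is not examined in \cite{BZA}.

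Related games occur in other fields. Rewards depending on the order of arrival are studied in the theory of mean field games \cite{BZ,NZ}. The common noise in \cite{BZ} moves all the players in parallel, whereas a disturbance changes their ranks. For instability of equilibria in models of commuters' departure times, see \cite{BBR}. Several of our tools are classical. Existence and uniqueness follow the scheme of comparison principle and Perron's method used for elliptic equations \cite{CIL}. One of our stability arguments verifies the monotonicity condition of \cite{HS,LL}, through an integration by parts familiar from the war of attrition \cite{BC}. The use of relative entropy for the replicator equation goes back to \cite{HSS}; see \cite{Bomze,OR} for infinite strategy spaces, and \cite{VS} for the relations between notions of stability there.

The paper is organized as follows. Section~\ref{sec:model} describes the disturbances of a season through one increasing stochastic process. Section~\ref{sec:main} contains the results. Theorem~\ref{th:main} extends existence, uniqueness and the phase transition of \cite{BZA} to every such process and to general competition functions. Section~\ref{sec:examples} gives examples. In Section~\ref{sec:stability}, Theorem~\ref{th:stable} gives three sufficient conditions for global evolutionary stability, the first of which covers the whole model of \cite{BZA}. Corollary~\ref{cor:replicator} deduces convergence of the replicator equation from initial states of finite relative entropy, and Proposition~\ref{pro:unstable} shows that stability can fail. Section~\ref{sec:discussion} is a discussion, and all proofs are in Section~\ref{sec:proofs}.

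\section{The model}\label{sec:model}

A \emph{strategy} is a probability measure on the set $[0,\infty)$ of arrival dates. For a finite measure $\rho$ on $[0,\infty)$ we write $F_\rho(y)=\rho([0,y])$, with $F_\rho(0-)=0$. Continuity of such a function is always meant on $[0,\infty)$, so it allows an atom at $0$. The supremum norm is denoted by $\|\cdot\|$.

Suppose that a finite random number of disturbances strike at dates $T_i>0$, and that the $i$-th kills a fraction $Q_i\in[0,1]$ of the living individuals which arrived before $T_i$. We call $Q_i$ its \emph{strength}. Given the disturbances, an individual arriving at $y$ survives the season with probability
\begin{equation}\label{eq:product}
W(y)=\prod_{i\colon T_i>y}(1-Q_i).
\end{equation}
Only the following properties of this process will matter for the main result.

\begin{defn}
A \emph{regime} is a stochastic process $(W(y))_{y\ge0}$ with values in $[0,1]$, whose paths are nondecreasing, right-continuous and tend to $1$ at infinity. We put
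\[
w(y):=\E[W(y)],\qquad p:=w(0),\qquad \underline t:=\inf\{y\ge0\colon w(y)>p\},
\]
and we denote by $\omega$ the probability measure with $F_\omega=w$.
\end{defn}

No independence is assumed. The definition also allows disturbances at fixed dates, an unbounded season, and mortality acting continuously in time.

A \emph{competition function} is a $C^1$ function $g\colon[0,\infty)\to(0,1]$ with $g(0)=1$, $g'<0$ and $\lim_{t\to\infty}g(t)=0$. The strength of competition is a parameter $a>0$. If $W(y)>0$, a fraction $W(x)/W(y)$ of those who arrived at $x\le y$ is alive at $y$. Thus, in a population following $\mu$, the number of competitors met at $y$ and the expected fitness of that date are
\begin{equation}\label{eq:fitness}
N_\mu(y)=\frac1{W(y)}\int_{[0,y]}W(x)\,\mu(\dd x),\qquad
\phi_\mu(y)=\E\big[W(y)\,g(aN_\mu(y))\big],
\end{equation}
where the integrand in the expectation is $0$ if $W(y)=0$. As in \cite{BZA}, individuals arriving together count as competitors of each other.

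\begin{rem}\label{rem:single}
Take $g(t)=e^{-t}$ and a single disturbance $(T,Q)$, where the law $\tau$ of $T$ has no atoms. With $s=aF_\mu$, formula \eqref{eq:fitness} becomes
\begin{equation}\label{eq:single}
\phi_\mu(y)=e^{-s(y)}H_\mu(y),\qquad
H_\mu(y):=\E\big[e^{Qs(T)};T\le y\big]+\E[1-Q;T>y].
\end{equation}
The model of \cite{BZA} is the case where $Q=1-p$ is constant and $\tau$ has a compactly supported density.
\end{rem}

\begin{defn}\label{def:ess}
A strategy $\mu$ is an \emph{equilibrium} if $\phi_\mu(y)=\sup\phi_\mu$ for all $y\in\supp(\mu)$. It is an \emph{evolutionarily stable strategy} (ESS) if for every strategy $\nu\ne\mu$, setting $\nu_\eps=(1-\eps)\mu+\eps\nu$, we have
\begin{equation}\label{eq:ess}
\int\phi_{\nu_\eps}\,\dd\mu>\int\phi_{\nu_\eps}\,\dd\nu
\end{equation}
for all sufficiently small $\eps>0$.
\end{defn}

Our equilibria are the strategies called ESS in \cite{BZA}, while \eqref{eq:ess} is Maynard Smith's requirement. Every ESS is an equilibrium (Lemma~\ref{lem:support}).

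\section{Main result}\label{sec:main}

We have no closed formula for the equilibrium of a general regime. Nevertheless its fitness profile, its support and the location of its atoms are determined by the mean survival $w$ together with one number, which solves a minimax problem.

\begin{defn}
Let
\[
\lambda=\lambda(a):=\inf_\nu\,\sup_{y\ge0}\phi_\nu(y),\qquad
a_M:=\sup\{a>0\colon\lambda(a)\ge p\},
\]
where $\nu$ runs over all strategies and $\sup\emptyset=0$. Let $\kappa$ be the measure with $F_\kappa=(w-\lambda)^+$, and let $x_c:=\inf\{y\ge0\colon w(y)>\lambda\}$.
\end{defn}

Thus $\kappa$ is what remains of $\omega$ once its earliest portion of mass $\lambda$ is removed.

\begin{teo}\label{th:main}
For every regime, every competition function $g$ and every $a>0$ there exists a unique equilibrium $\mu=\mu_a$. It has the following properties.
\begin{enumerate}[(1)]
\item $\phi_\mu(y)=\min\{w(y),\lambda\}$ for all $y\ge0$.
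\item There is $C<\infty$, depending only on $a$ and $g$, such that $C^{-1}\kappa\le\mu\le C\kappa$. In particular $\mu$ and $\kappa$ have the same null sets and the same support, and $\min\supp(\mu)=x_c$.
\item The map $a\mapsto\lambda(a)$ is continuous and strictly decreasing, and $a\mapsto aF_{\mu_a}(y)$ is nondecreasing for every $y$. Moreover
\[
g(a)\le\lambda(a)\le\frac1a\int_0^ag(t)\,\dd t,
\qquad\text{and}\qquad \lambda(a)\le\frac1{1+a}\ \text{ if } g(t)=e^{-t}.
\]
\item If $0<p<1$ then $0<a_M<\infty$, while $a_M=\infty$ if $p=0$ and $a_M=0$ if $p=1$. The fraction $\gamma:=\mu(\{0\})$ satisfies
\[
a\le a_M\ \Rightarrow\ \gamma=0,\qquad\qquad
a>a_M\ \Rightarrow\ \gamma>0,\quad x_c=0,\quad\lambda=p\,g(a\gamma).
\]
If $w$ is continuous, then $x_c>\underline t$ for $a<a_M$ and $x_c=\underline t$ for $a=a_M$.
\end{enumerate}
\end{teo}

By (2), arrivals begin as soon as the probability of surviving the season exceeds $\lambda$. From then on their rate is comparable to the rate at which this probability grows. Apart from the possible atom at $0$, the equilibrium is therefore absolutely continuous whenever $w$ is. On the other hand, every jump of $w$ after $x_c$ produces a further massive arrival.

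For $g(t)=e^{-t}$ the bounds $e^{-a}\le\lambda\le1/(1+a)$ were obtained in \cite{BZA} for one disturbance of fixed strength, the two ends corresponding to $p=1$ and $p=0$. By (3), no regime leads outside this range. It follows that, for exponential competition and every regime with $0<p<1$,
\begin{equation}\label{eq:aM}
\log(1/p)\le a_M\le(1-p)/p.
\end{equation}

\subsection{Two examples}\label{sec:examples}

In both examples $g(t)=e^{-t}$. First, let the dates $T_i$ form a Poisson process with finite nonatomic intensity $\Lambda$ of total mass $n>0$, and let all strengths equal $q>0$. Then $w(y)=\exp(-q\Lambda((y,\infty)))$, and \eqref{eq:aM} reads $qn\le a_M\le e^{qn}-1$. For $a\le a_M$ we have $w(x_c)=\lambda$. Hence the first individuals to arrive face, on average, between $q^{-1}\log(1+a)$ and $q^{-1}a$ disturbances.

Second, in Remark~\ref{rem:single} let $Q$ be independent of $T$, with $p=1-\E[Q]<1$. On $[x_c,\infty)$ the continuous function $z=e^{aF_\mu}$ satisfies $\lambda z=H_\mu$, so that $\lambda\,\dd z=(\E[z^Q]-p)\,\dd\tau$. Therefore
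\[
\int_{\exp(a\gamma)}^{\exp(aF_\mu(y))}\frac{\dd z}{\E[z^Q]-p}=\frac{\tau((x_c,y])}{\lambda},\qquad y\ge x_c .
\]
Let $\mathcal I(a):=\int_1^{\exp(a)}(\E[z^Q]-p)^{-1}\dd z$. For $a\le a_M$ we have $1-\lambda=(1-p)\tau((x_c,\infty))$, whence $\lambda=1/(1+(1-p)\mathcal I(a))$. If $p>0$ this gives $\mathcal I(a_M)=1/p$. For constant $Q$ these are the formulas of \cite[Theorem 3.5]{BZA}. That theorem also contains the bound $\gamma<\min\{p,1-a_M/a\}$ for $a>a_M$, which we do not claim for general regimes.

\subsection{Invasion by mutants}\label{sec:stability}

Let $\mu$ be the equilibrium. Its advantage in a population following $\nu$ is
\[
J(\nu):=\int\phi_\nu\,\dd\mu-\int\phi_\nu\,\dd\nu .
\]
Since $\mu-\nu_\eps=\eps(\mu-\nu)$, inequality \eqref{eq:ess} is the same as $J(\nu_\eps)>0$.

We say that a single disturbance $(T,Q)$ \emph{does not weaken} if the conditional laws $\pi_t$ of $Q$ given $T=t$ can be chosen nondecreasing in the likelihood ratio order, that is,
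\begin{equation}\label{eq:lr}
\pi_t(\dd q)\,\pi_y(\dd q')\ge\pi_y(\dd q)\,\pi_t(\dd q')\quad\text{on }\{q<q'\},\quad\text{for all }t\le y.
\end{equation}
This holds if $Q$ is independent of $T$, in particular if it is constant. It also holds if $Q$ is a nondecreasing function of $T$.

\begin{teo}\label{th:stable}
Suppose that $w$ is continuous and that one of the following conditions holds.
\begin{enumerate}[(a)]
\item $g(t)=e^{-t}$, and there is a single disturbance, which does not weaken and whose date has a nonatomic law. Here $a>0$ is arbitrary.
\item $g$ is $C^2$, with $g''(t)>0$ and $tg''(t)\le-g'(t)$ for all $t\in[0,a]$. Here there is no further condition on the regime.
\item $g(t)=e^{-t}$, the regime has the form \eqref{eq:product}, and almost surely $(1-Q_i)e^{aQ_i}\le1$ for all $i$.
\end{enumerate}
Then there is $c>0$ such that
\begin{equation}\label{eq:global}
J(\nu)\ge c\,\|F_\nu-F_\mu\|^3\qquad\text{for every strategy }\nu.
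\end{equation}
In particular $\mu$ is the unique ESS, and \eqref{eq:ess} holds for every $\nu\neq\mu$ and every $\eps\in(0,1]$.
\end{teo}

Condition (a) contains the model of \cite{BZA} on both sides of the phase transition. Condition (b) means $a\le1$ for $g(t)=e^{-t}$, and $a\le1/\beta$ for $g(t)=(1+t)^{-\beta}$. Condition (c) allows any $a$ and any number of disturbances, provided that each of them is strong enough.

Inequality \eqref{eq:global} also shows that selection leads to the equilibrium. Write $\Ent(\mu|\nu)=\int\log(\dd\mu/\dd\nu)\,\dd\mu$ if $\mu\ll\nu$, and $\Ent(\mu|\nu)=\infty$ otherwise. This quantity is finite, for instance, if $\nu\ge\eps\mu$ for some $\eps>0$.

\begin{cor}\label{cor:replicator}
Assume the hypotheses of Theorem~\ref{th:stable}, and let $\nu^0$ be a strategy with $\Ent(\mu|\nu^0)<\infty$. Then the solution of the replicator equation
\begin{equation}\label{eq:replicator}
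\frac{\dd}{\dd t}\nu^t=\Big(\phi_{\nu^t}-\int\phi_{\nu^t}\,\dd\nu^t\Big)\nu^t
\end{equation}
satisfies $c\int_0^\infty\|F_{\nu^t}-F_\mu\|^3\dd t\le\Ent(\mu|\nu^0)$, and $\|F_{\nu^t}-F_\mu\|\to0$ as $t\to\infty$.
\end{cor}

Unlike uniqueness, stability does not hold for every regime. The next result shows that \eqref{eq:lr} cannot be dropped from (a), and that the restrictions on $a$ cannot be dropped from (b) and (c).

\begin{pro}\label{pro:unstable}
Let $g(t)=e^{-t}$ and $a=50$. There is a single disturbance $(T,Q)$, where $T$ has a bounded density on $[0,3]$ and $Q$ is a nonincreasing function of $T$, for which no ESS exists. More precisely, for some strategy $\nu$ the equilibrium satisfies the strict reverse of \eqref{eq:ess} for all small $\eps>0$.
\end{pro}

\section{Discussion}\label{sec:discussion}

The qualitative predictions of \cite{BZA} turn out not to depend on the special form of that model. Whatever the number of disturbances and their correlations, there is one equilibrium. Stronger competition lowers its fitness and cannot delay the first arrivals. If the first date can be survived at all, strong enough competition sends a positive fraction of the population there.

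Evolutionary stability is more sensitive. With one disturbance of constant strength and exponential competition it holds against all mutants at all frequencies. It can be lost when late disturbances are milder than early ones, which is a natural situation in spring. The parameters of Proposition~\ref{pro:unstable} were chosen to make the proof short and are not meant to be realistic.

Our conditions for stability are sufficient, and we do not claim that they are necessary. For exponential competition we do not know the largest $a$ up to which all regimes with continuous $w$ are stable; our results place it between $1$ and $50$. Nor do we know whether Poisson disturbances of constant strength give an ESS for every $a$. Finally, as in \cite{BZA}, fitness is an arithmetic mean over the disturbances, so bet-hedging between years lies outside the model.

\section{Proofs}\label{sec:proofs}

It is convenient to absorb $a$ into the mass of the measure. Let $\Gamma(u,m):=u\,g(m/u)$ for $u>0$, and $\Gamma(0,0):=0$. For a finite measure $\rho$ on $[0,\infty)$ put
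\begin{equation}\label{eq:M}
M_\rho(y):=\int_{[0,y]}W\,\dd\rho=\int_{[0,y]}\rho([x,y])\,\dd W(x),\qquad
\Phi_\rho(y):=\E\big[\Gamma(W(y),M_\rho(y))\big].
\end{equation}
Here $\dd W$ has an atom $W(0)$ at $0$, and the two integrals agree by Tonelli's theorem. Thus $\phi_\mu=\Phi_{a\mu}$ and $\Phi_0=w$. If $\rho$ has mass at most $\bar a$, then
\begin{equation}\label{eq:trivial}
g(\bar a)\,w\le\Phi_\rho\le w .
\end{equation}
We begin with three lemmas on $\Phi$.

\begin{lem}\label{lem:basic}
For every $\bar a>0$ there are $0<\ell\le1\le L$, depending only on $\bar a$ and $g$, such that the following hold for all measures $\rho,\rho'$ of mass at most $\bar a$.
\begin{enumerate}[(i)]
\item If $\eps\ge0$ and $\rho([x,y])\ge\rho'([x,y])-\eps$ for all $x\in[0,y]$, then $\Phi_\rho(y)\le\Phi_{\rho'}(y)+L\eps$. In particular $\|\Phi_\rho-\Phi_{\rho'}\|\le2L\|F_\rho-F_{\rho'}\|$.
\item If $\rho'\ge\rho$, then
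\[
\ell\int_{[0,y]}w\,\dd(\rho'-\rho)\le\Phi_\rho(y)-\Phi_{\rho'}(y)\le L\int_{[0,y]}w\,\dd(\rho'-\rho).
\]
For $\rho'=\rho+\eps\omega$ this gives $\Phi_{\rho'}\le\Phi_\rho-\ell\eps w^2/2$.
\item For $0\le x<y$,
\[
\ell\,\omega((x,y])-L\int_{(x,y]}w\,\dd\rho\le\Phi_\rho(y)-\Phi_\rho(x)\le L\,\omega((x,y])-\ell\int_{(x,y]}w\,\dd\rho .
\]
In particular $\Phi_\rho$ is right-continuous.
\end{enumerate}
\end{lem}

\begin{proof}
The function $\Gamma$ is continuous on the convex cone $\{0\le m\le\bar au\}$. Away from the vertex, with $n=m/u\in[0,\bar a]$, we have $\partial_u\Gamma=g(n)-ng'(n)$ and $-\partial_m\Gamma=-g'(n)$. Choose $\ell$ and $L$ so that both lie in $[\ell,L]$. By the mean value theorem, for any two points of the cone,
\[
\Gamma(u',m')-\Gamma(u,m)=\beta_1(u'-u)-\beta_2(m'-m)\qquad\text{for some }\beta_1,\beta_2\in[\ell,L].
\]
The hypothesis of (i) gives $M_\rho(y)\ge M_{\rho'}(y)-\eps$ by \eqref{eq:M}, and (i) follows. The displayed inequalities in (ii) and (iii) follow on taking expectations, since $\E[M_\rho(y)]=\int_{[0,y]}w\,\dd\rho$. Finally, $w(y)^2=(\omega\otimes\omega)([0,y]^2)\le2\int_{[0,y]}w\,\dd\omega$.
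\end{proof}

\begin{lem}\label{lem:support}
If $y\in\supp(\rho)$ and $\Phi_\rho(y)<r$, then there is a bounded interval $[x,x')$ with $\rho([x,x'))>0$ and $\sup_{[x,x')}\Phi_\rho<r$. As a consequence, every ESS is an equilibrium.
\end{lem}

\begin{proof}
By right-continuity, $\sup_{[y,x')}\Phi_\rho<r$ for some $x'>y$. If $\rho([y,x'))>0$ we are done. Otherwise $\rho(\{y\})=0$, $y>0$, and $\rho([x,y))>0$ for every $x\in[0,y)$. By Lemma~\ref{lem:basic}(iii), $\sup_{[x,y)}\Phi_\rho\le\Phi_\rho(y)+L\rho((x,y])$, and this is less than $r$ for $x$ close to $y$.

If $\mu$ is an ESS, take $\nu=\delta_y$ in \eqref{eq:ess} and let $\eps\to0$. By Lemma~\ref{lem:basic}(i), $\int\phi_\mu\,\dd\mu\ge\phi_\mu(y)$ for all $y$. Hence $\phi_\mu=\sup\phi_\mu$ holds $\mu$-almost everywhere, and by the first part it holds on all of $\supp(\mu)$.
\end{proof}

The next lemma takes the place of the differential equation of \cite{BZA}. The idea is that, at a date where one population sets a new record lead over another in cumulative arrivals, it has at least as many survivors in \emph{every} realization of the disturbances.

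\begin{lem}[Comparison]\label{lem:comparison}
Let $r>0$, and let $\rho,\rho'$ be finite measures such that $\Phi_\rho\ge r$ on $\supp(\rho)$ and $\Phi_{\rho'}\le r$ on $[0,\infty)$. Then $F_\rho\le F_{\rho'}$.
\end{lem}

\begin{proof}
Suppose not. Then for some $\eps>0$ the function $D:=F_\rho-F_{\rho'+\eps\omega}$ takes a value $d>0$. Let $y:=\inf\{x\ge0\colon D(x)\ge d\}$. By right-continuity, $D(y)\ge d>D(x)$ for all $x<y$, where $D=0$ on the negative half-line.

It follows that $\rho((x,y])>0$ for all $x<y$, so $y\in\supp(\rho)$ and $w(y)\ge\Phi_\rho(y)\ge r>0$. It also follows that $D(y)\ge D(x-)$, that is, $\rho([x,y])\ge(\rho'+\eps\omega)([x,y])$, for all $x\in[0,y]$. Parts (i) and (ii) of Lemma~\ref{lem:basic} now give the contradiction
\[
r\le\Phi_\rho(y)\le\Phi_{\rho'+\eps\omega}(y)<\Phi_{\rho'}(y)\le r.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
We use Lemma~\ref{lem:basic} with $\bar a=a$. Let $\mathcal S_r$ be the set of measures $\rho$ of mass at most $a$ such that $\Phi_\rho\le r$ everywhere, and let $r_*:=\inf\{r\colon\mathcal S_r\ne\emptyset\}$. By \eqref{eq:trivial}, $g(a)\le r_*\le1$.

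\smallskip\noindent\emph{Step 1: a nonempty $\mathcal S_r$ has an element with least distribution function.}
The function $F:=\inf_{\rho\in\mathcal S_r}F_\rho$ is nondecreasing. It is right-continuous, because right limits are infima and infima commute. So $F=F_{\rho_r}$ for a measure $\rho_r$ of mass at most $a$. Given $y$ and $\eps>0$, choose $\rho\in\mathcal S_r$ with $F_\rho(y)\le F(y)+\eps$. Since $F\le F_\rho$, we have $\rho_r([x,y])\ge\rho([x,y])-\eps$ for all $x\le y$. Hence $\Phi_{\rho_r}(y)\le r+L\eps$, and so $\rho_r\in\mathcal S_r$.

\smallskip\noindent\emph{Step 2: $\mathcal S_{r_*}\ne\emptyset$.}
Let $r_n$ decrease strictly to $r_*$. The functions $F_n:=F_{\rho_{r_n}}$ increase with $n$. Let $F_\rho$ be the right-continuous version of their limit. Then $F_\rho(y)\ge\lim_nF_n(y)$, and $F_\rho(x-)=\lim_nF_n(x-)$ because suprema commute. By \eqref{eq:M} and dominated convergence, $M_\rho(y)\ge\lim_nM_{\rho_{r_n}}(y)$. Since $\Gamma$ is continuous and nonincreasing in $m$, we get $\Phi_\rho(y)\le r_*$.

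\smallskip\noindent\emph{Step 3: existence.}
Let $\rho:=\rho_{r_*}$. If its mass were less than $a$, then so would be that of $\rho+\eps\omega$ for small $\eps>0$. Use \eqref{eq:trivial} where $w\le r_*/2$, and Lemma~\ref{lem:basic}(ii) elsewhere. This gives
\[
\sup\Phi_{\rho+\eps\omega}\le\max\{r_*/2,\ r_*-\ell\eps r_*^2/8\}<r_*,
\]
against the definition of $r_*$. So $\rho$ has mass $a$.

Suppose that $\Phi_\rho<r_*$ at some point of $\supp(\rho)$, and take $[x,x')$ as in Lemma~\ref{lem:support}. Obtain $\rho'$ from $\rho$ by removing $\eps\rho|_{[x,x')}$ and placing the removed mass at $x'$. Then $F_{\rho'}\le F_\rho$, with equality outside $[x,x')$ but not everywhere. For $y\notin[x,x')$ we thus have $\rho'([t,y])\ge\rho([t,y])$ for all $t\le y$, whence $\Phi_{\rho'}(y)\le r_*$. On $[x,x')$ we have $\Phi_{\rho'}\le\Phi_\rho+2La\eps\le r_*$ if $\eps$ is small. So $\rho'\in\mathcal S_{r_*}$, against the minimality of $F_\rho$. Therefore $\rho/a$ is an equilibrium.

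\smallskip\noindent\emph{Step 4: uniqueness.}
Let $\mu$ be any equilibrium and $r:=\sup\phi_\mu$, so that $r\ge\lambda\ge g(a)>0$. Suppose that $\sup\phi_\nu<r$ for some strategy $\nu$. By Lemma~\ref{lem:basic}(i), $\Phi_{a'\nu}\le r$ for some $a'<a$. Lemma~\ref{lem:comparison} gives $aF_\mu\le a'F_\nu$, which fails at infinity. Hence $r=\lambda$. Two equilibria thus have the same maximal fitness, and Lemma~\ref{lem:comparison}, applied in both directions, shows that they coincide.

\smallskip\noindent\emph{Step 5: proof of (1) and (2).}
Let $x_0:=\min\supp(\mu)$. For $y<x_0$ we have $w(y)=\phi_\mu(y)\le\lambda$. For $y\ge x_0$, let $x$ be the last point of $\supp(\mu)$ in $[0,y]$. Lemma~\ref{lem:basic}(iii) gives $\phi_\mu(y)\ge\phi_\mu(x)=\lambda$, so $\lambda=\phi_\mu(y)\le w(y)$. This proves (1).

Both $\mu$ and $\kappa$ vanish on $[0,x_0)$, and $\lambda\le w\le1$ on $[x_0,\infty)$. If $E=(x,y]$ with $x\ge x_0$, then $\kappa(E)=\omega(E)$, and Lemma~\ref{lem:basic}(iii) gives
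\[
\ell\,\kappa(E)\le La\,\mu(E),\qquad \ell a\lambda\,\mu(E)\le L\,\kappa(E).
\]
The same inequalities hold for $E=\{x_0\}$ by Lemma~\ref{lem:basic}(ii), because $\kappa(\{x_0\})=\Phi_0(x_0)-\Phi_{a\mu}(x_0)$. They therefore hold for all Borel sets. Since $\lambda\ge g(a)$, this proves (2).

\smallskip\noindent\emph{Step 6: proof of (3) and (4).}
By its definition and Lemma~\ref{lem:basic}(i), $\lambda(a)$ is locally Lipschitz. Let $a<a'$. If $\lambda(a')\ge\lambda(a)$, Lemma~\ref{lem:comparison} gives $a'F_{\mu_{a'}}\le aF_{\mu_a}$, which fails at infinity. So $\lambda(a')<\lambda(a)$, and the same lemma gives $aF_{\mu_a}\le a'F_{\mu_{a'}}$.

Let $M:=M_{a\mu}$, so that $M(\infty)\le a$. Since $W\le1$, $g$ is decreasing and $M$ is right-continuous,
\[
a\lambda=\int\phi_\mu\,\dd(a\mu)=\E\int_{\{W>0\}}g(M/W)\,\dd M\le\E\int g(M)\,\dd M\le\E\int_0^{M(\infty)}g(t)\,\dd t .
\]
This gives the general upper bound. Letting $y\to\infty$ in (1) we also find $\lambda=\E[g(M(\infty))]$. For $g(t)=e^{-t}$ the last display then reads $a\lambda\le1-\lambda$. This proves (3).

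By (3), $a\mapsto\lambda(a)$ is a decreasing bijection from $(0,\infty)$ onto $(0,1)$. This gives the assertions on $a_M$, and shows that $\lambda>p$, $\lambda=p$ or $\lambda<p$ according as $a<a_M$, $a=a_M$ or $a>a_M$. By (2), $\gamma>0$ if and only if $p>\lambda$. In that case $x_c=0$ and $\lambda=\phi_\mu(0)=p\,g(a\gamma)$. If $\lambda=p$ then $x_c=\underline t$ by definition. If $\lambda>p$ and $w$ is continuous, then $w(\underline t)=p<\lambda=w(x_c)$, so $x_c>\underline t$.
\end{proof}

Before turning to stability we record an elementary inequality.

\begin{lem}\label{lem:cubic}
Let $V,\widetilde V$ be distribution functions of measures on $[0,\infty)$ of mass at most $1$, with $V$ continuous. Then
\[
\tfrac18\|\widetilde V-V\|^3\le\int_{[0,\infty)}(\widetilde V-V)^2\,\dd V+\big(\widetilde V(\infty)-V(\infty)\big)^2 .
\]
\end{lem}

\begin{proof}
If $V(y)-\widetilde V(y)=\eta>0$, then the set $\{x\le y\colon V(x)\ge V(y)-\eta/2\}$ has $\dd V$-measure at least $\eta/2$, and $V-\widetilde V\ge\eta/2$ on it. Suppose instead that $\widetilde V(y)-V(y)=\eta>0$. If $V(\infty)\le V(y)+\eta/2$, then the last term is at least $\eta^2/4\ge\eta^3/8$. Otherwise, by continuity, the set $\{x>y\colon V(x)\le V(y)+\eta/2\}$ has measure $\eta/2$, and $\widetilde V-V\ge\eta/2$ on it.
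\end{proof}

When $w$ is continuous, so is $F_\mu$, by Theorem~\ref{th:main}(2). We use this throughout the remaining proofs.

\begin{proof}[Proof of Theorem~\ref{th:stable} under (a)]
With the notation of \eqref{eq:single}, put
\[
\sigma=aF_\mu,\qquad s=aF_\nu,\qquad D=s-\sigma,\qquad K=H_\nu-H_\mu,\qquad\alpha(x)=1-e^{-x}.
\]
The functions $\sigma$, $H_\mu$ and $H_\nu$ are continuous and of bounded variation. Moreover $H_\nu(0)=p$, $K(0)=0$, $|D|\le a$ and $D(\infty)=0$.

\smallskip\noindent\emph{Step 1: integration by parts.}
We have $aJ(\nu)=\int_{[0,\infty)}H_\nu e^{-s}\,\dd(\sigma-s)$. The point $0$ contributes $-\phi_\mu(0)D(0)e^{-D(0)}$. On $(0,\infty)$ we have $-e^{-s}\dd s\ge\dd(e^{-s})$: the continuous parts agree, and at a jump the inequality is $\Delta s\le e^{\Delta s}-1$. Hence
\[
e^{-s}\,\dd(\sigma-s)\ge e^{-s}\dd\sigma+\dd(e^{-s})=-e^{-\sigma}\,\dd(\alpha(D)).
\]
Multiply by $H_\nu\ge0$ and integrate by parts, noting that $H_\nu e^{-\sigma}=\phi_\mu+Ke^{-\sigma}$. We obtain
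\begin{equation}\label{eq:parts}
aJ(\nu)\ge\phi_\mu(0)\big[1-(1+D(0))e^{-D(0)}\big]+\int_{(0,\infty)}\alpha(D)\,\dd\phi_\mu+R,
\end{equation}
where $R:=\int_{(0,\infty)}\alpha(D)\,\dd(Ke^{-\sigma})$. Equality holds if $F_\nu$ is continuous. So far \eqref{eq:lr} has not been used.

The bracket equals $\int_0^{D(0)}ve^{-v}\dd v\ge e^{-a}D(0)^2/2$, and $\phi_\mu(0)\ge pe^{-a}$. By Theorem~\ref{th:main}(1), on $(0,\infty)$ the measure $\dd\phi_\mu$ is nonnegative and is carried by $(0,x_c)$, where $D=s\ge0$. Therefore
\begin{equation}\label{eq:parts2}
aJ(\nu)\ge\tfrac12e^{-2a}\,p\,D(0)^2+R .
\end{equation}

\smallskip\noindent\emph{Step 2: two consequences of the equilibrium condition.}
Define
\[
b(t):=\int e^{q\sigma(t)}\pi_t(\dd q),\qquad B(y):=\int_0^yb\,\dd\tau,\qquad
\tilde\pi_t(\dd q):=\frac{e^{q\sigma(t)}}{b(t)}\pi_t(\dd q).
\]
The function $H_\mu-B$ is nonnegative and nonincreasing, by \eqref{eq:single}. Also $H_\mu\le\lambda e^\sigma$, with equality on $[x_c,\infty)$, and $\dd\sigma$ vanishes on $(0,x_c]$. Hence $B\le\lambda e^\sigma$ and $\lambda e^\sigma\dd\sigma\le\dd B$ on $(0,\infty)$. Together these give
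\begin{equation}\label{eq:B}
Be^{-\sigma}\dd\sigma\le\lambda\,\dd\sigma\le e^{-\sigma}\dd B\qquad\text{on }(0,\infty).
\end{equation}

\smallskip\noindent\emph{Step 3: Young's inequality at two different dates.}
Let $k_t(x):=\int(e^{qx}-1)\tilde\pi_t(\dd q)$, so that $\dd K(t)=k_t(D(t))\,\dd B(t)$. Both $k_t$ and $\alpha$ are nondecreasing and vanish at $0$. Therefore
\[
A_t(x):=\int_0^x\alpha(v)k_t'(v)\,\dd v,\qquad A^*_t(x):=\int_0^xk_t(v)\alpha'(v)\,\dd v
\]
are nonnegative for all real $x$, and $A_t+A_t^*=k_t\alpha$. We claim that
\begin{equation}\label{eq:young}
k_t(x)\alpha(x')\le A_t(x)+A^*_t(x')\le A_t(x)+A^*_y(x')\qquad\text{for }t\le y\text{ and }x,x'\in\mathbb R.
\end{equation}
The first inequality follows from $\int_x^{x'}k_t(v)\alpha'(v)\,\dd v\ge k_t(x)(\alpha(x')-\alpha(x))$.

For the second, write $A_t^*(x')=\int\chi\,\dd\tilde\pi_t$, where $\chi(q)=\int_0^{x'}(e^{qv}-1)e^{-v}\dd v$. We have $\chi'(q)=\int_0^{x'}ve^{(q-1)v}\dd v\ge0$ for either sign of $x'$. The laws $\tilde\pi_t$ inherit \eqref{eq:lr}, because $(q'-q)(\sigma(y)-\sigma(t))\ge0$ when $q<q'$. Thus
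\[
A^*_y(x')-A^*_t(x')=\iint_{q<q'}(\chi(q')-\chi(q))\big[\tilde\pi_t(\dd q)\tilde\pi_y(\dd q')-\tilde\pi_y(\dd q)\tilde\pi_t(\dd q')\big]\ge0 .
\]

\smallskip\noindent\emph{Step 4: conclusion.}
Unless otherwise indicated, integrals over dates are now over $(0,\infty)$. The product rule gives $R=R_1-R_2$, where
\begin{align*}
R_1&=\int\big[A_t(D(t))+A_t^*(D(t))\big]e^{-\sigma(t)}\dd B(t),\\
R_2&=\iint_{t\le y}k_t(D(t))\,\alpha(D(y))\,\dd B(t)\,e^{-\sigma(y)}\dd\sigma(y).
\end{align*}
By \eqref{eq:young} and the identity $\int_{[t,\infty)}e^{-\sigma}\dd\sigma=e^{-\sigma(t)}-e^{-a}$,
\[
R_2\le\int A_t(D(t))\big(e^{-\sigma(t)}-e^{-a}\big)\dd B(t)+\int A_y^*(D(y))B(y)e^{-\sigma(y)}\dd\sigma(y).
\]
Applying \eqref{eq:B} to the last integral, we get $R\ge e^{-a}\int A_t(D(t))\,\dd B(t)$.

For $v$ between $0$ and $D(t)$ we have $\sigma(t)+v\ge0$ and $|\alpha(v)|\ge e^{-a}|v|$. Hence
\[
b(t)A_t(D(t))=\int_0^{D(t)}\alpha(v)\int qe^{q(\sigma(t)+v)}\pi_t(\dd q)\,\dd v\ge\tfrac12e^{-a}D(t)^2\int q\,\pi_t(\dd q).
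\]
Now $\omega(\dd t)=p\,\delta_0(\dd t)+\big(\int q\,\pi_t(\dd q)\big)\tau(\dd t)$, so \eqref{eq:parts2} yields
\[
J(\nu)\ge\frac a2e^{-2a}\int_{[0,\infty)}(F_\nu-F_\mu)^2\,\dd\omega .
\]
Since $\omega\ge\kappa\ge\mu/C$, inequality \eqref{eq:global} follows from Lemma~\ref{lem:cubic}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:stable} under (b) or (c)]
Here we argue separately for each realization of $W$. Let $I:=\{y\colon W(y)>0\}$ and $Z:=M_\nu-M_\mu$. For $\theta\in[0,1]$ and $y\in I$ put
\[
\rho_\theta:=a((1-\theta)\mu+\theta\nu),\qquad G(u,m):=-\frac{g'(m/u)}u,\qquad h_\theta(y):=G(W(y),M_{\rho_\theta}(y)).
\]
As $\mu$ is an equilibrium, $\int\phi_\mu\,\dd(\mu-\nu)\ge0$. Using $\dd Z=W\dd(\nu-\mu)$ we get
\begin{equation}\label{eq:monotone}
J(\nu)\ge\int(\phi_\mu-\phi_\nu)\,\dd(\nu-\mu)=a\int_0^1\E\Big[\int_Ih_\theta Z\,\dd Z\Big]\dd\theta .
\end{equation}
Since $|Z|\le W$, we have $|h_\theta Z|\le L$, which justifies the use of Fubini's theorem here and below.

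We first show that $h_\theta$ decreases. Let $x<y$ be in $I$, and write $M=M_{\rho_\theta}$. We claim that
\begin{equation}\label{eq:G}
G(W(y),M(x))\le G(W(x),M(x)).
\end{equation}
Under (b) this holds because $\partial_uG=(g'(n)+ng''(n))/u^2\le0$ for $n=m/u\le a$. Under (c), let $P:=W(x)/W(y)=\prod_{x<T_i\le y}(1-Q_i)$. Then $1-P\le\sum_{x<T_i\le y}Q_i$, and the ratio of the two sides of \eqref{eq:G} is
\[
Pe^{(1-P)M(x)/W(x)}\le Pe^{a(1-P)}\le\prod_{x<T_i\le y}(1-Q_i)e^{aQ_i}\le1 .
\]
In both cases $\partial_mG\le-c_0/u$ for $u\le1$ and $m\le au$, where $c_0:=\min_{[0,a]}g''>0$. With \eqref{eq:G} this gives
\[
h_\theta(x)-h_\theta(y)\ge c_0\int_{(x,y]}\frac{W(t)}{W(y)}\,\rho_\theta(\dd t).
\]
Sum this inequality over the intervals of a partition of $(x,y]$, and let the mesh tend to $0$. By right-continuity of $W$ and dominated convergence,
\[
h_\theta(x)-h_\theta(y)\ge c_0\rho_\theta((x,y])\ge ac_0(1-\theta)\mu((x,y]).
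\]
Also $h_\theta\ge\ell$. Hence, with $c_1:=\min\{ac_0,\ell/2\}$, the function
\[
\tilde h_\theta(y):=h_\theta(y)-c_1(1-\theta)\big[1+\mu((y,\infty))\big]
\]
is nonnegative and nonincreasing on $I$.

For every interval $E\subseteq[0,\infty)$ containing $0$ we have
\begin{equation}\label{eq:square}
2\int_EZ\,\dd Z=\Big(\int_E\dd Z\Big)^2+\sum_{y\in E}(\Delta Z(y))^2\ge0 .
\end{equation}
The measure $\dd Z$ vanishes outside $I$, and each set $\{\tilde h_\theta>r\}$ is an initial segment of $I$. Integrating \eqref{eq:square} over $r>0$ therefore gives $\int_I\tilde h_\theta Z\,\dd Z\ge0$. For the rest of $h_\theta$ we apply \eqref{eq:square} with $E=[0,\infty)$, and with $E=[0,x)$ integrated against $\mu(\dd x)$. The result is
\[
\int_Ih_\theta Z\,\dd Z\ge\frac{c_1(1-\theta)}2\Big[Z(\infty)^2+Z(0)^2+\int_{(0,\infty)}Z(x-)^2\mu(\dd x)\Big].
\]
We may replace $Z(x-)$ by $Z(x)$, because $\mu$ has no atoms in $(0,\infty)$. Let $\bar Z(y):=\E[Z(y)]=\int_{[0,y]}w\,\dd(\nu-\mu)$. Combine \eqref{eq:monotone}, Jensen's inequality and Lemma~\ref{lem:cubic}, the last with $\dd V=w\,\dd\mu\le\dd\mu$ and $\dd\widetilde V=w\,\dd\nu$. We obtain
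\[
J(\nu)\ge\frac{ac_1}4\Big[\bar Z(\infty)^2+\int\bar Z^2\dd\mu\Big]\ge\frac{ac_1}{32}\|\bar Z\|^3 .
\]

It remains to compare $\bar Z$ with $F_\nu-F_\mu$. For $y\ge x_c$ we have $F_\mu(y)-F_\nu(y)=\int_{(y,\infty)}w^{-1}\dd\bar Z$. On this range $w^{-1}$ is positive, nonincreasing and at most $1/\lambda$. Its superlevel sets are intervals, so $|F_\mu(y)-F_\nu(y)|\le2\|\bar Z\|/\lambda$. If $0\le y<x_c$, then $F_\mu(x_c)=0$, and so $0\le F_\nu(y)-F_\mu(y)\le F_\nu(x_c)-F_\mu(x_c)$. This proves \eqref{eq:global}.

In all three cases \eqref{eq:global} gives $J(\nu_\eps)>0$ for $\nu\ne\mu$ and $\eps\in(0,1]$. There is no other ESS, by Lemma~\ref{lem:support} and Theorem~\ref{th:main}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:replicator}]
We read \eqref{eq:replicator} as an equation for probability measures in the total variation norm. By Lemma~\ref{lem:basic}(i) its right-hand side is Lipschitz, so there is at most one solution. For a bounded Borel function $v$ let $\nu[v]:=e^v\nu^0/\int e^v\dd\nu^0$. The map $v\mapsto\phi_{\nu[v]}$ is Lipschitz in the supremum norm. Hence $\dot v_t=\phi_{\nu[v_t]}$, $v_0=0$, has a global solution, and $\nu^t:=\nu[v_t]$ solves \eqref{eq:replicator}. Moreover
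\[
0\le\Ent(\mu|\nu^t)=\Ent(\mu|\nu^0)-\int v_t\,\dd\mu+\log\int e^{v_t}\dd\nu^0=\Ent(\mu|\nu^0)-\int_0^tJ(\nu^r)\,\dd r .
\]
Together with \eqref{eq:global} this gives the integral bound. Since $0\le\phi_{\nu^t}\le1$, the function $t\mapsto\|F_{\nu^t}-F_\mu\|^3$ is Lipschitz. Being integrable, it tends to $0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pro:unstable}]
We choose the equilibrium first and then the law of $T$. Let $aF_\mu(y)=\sigma(y):=48+\min\{y,2\}$. Let $Q=q(T)$, where $q=1$ on $[0,1]$, $q=1/12$ on $(1,2]$ and $q=0$ on $(2,3]$. Put
\[
f_0(t):=\frac{e^t}{e^{q(t)\sigma(t)}-1+q(t)}\quad(0\le t\le2),\qquad p:=\Big(1+\int_0^2qf_0\,\dd t\Big)^{-1}.
\]
We have $\int_0^2f_0\,\dd t\le2e^2/(e^4-1)<1$. So we may give $T$ the density $f=pf_0$ on $[0,2]$ and spread the remaining probability uniformly over $(2,3]$. Then $\E[1-Q]=1-p\int_0^2qf_0\,\dd t=p$. By \eqref{eq:single},
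\[
H_\mu(y)=p+\int_0^y(e^{q\sigma}-1+q)f\,\dd t=p\,e^{\min\{y,2\}}.
\]
Thus $\phi_\mu$ is constant, equal to $\lambda=pe^{-48}$, and $\mu$ is the equilibrium.

Let $\zeta\in C_c^\infty((0,2))$ with $|\zeta'|\le1$. Then $aF_\nu=\sigma+\zeta$ defines a strategy, and $aF_{\nu_\eps}=\sigma+\eps\zeta$. For $\nu_\eps$, formula \eqref{eq:parts} is an equality whose first two terms vanish, and $K(y)=\int_0^ye^{q\sigma}(e^{\eps q\zeta}-1)f\,\dd t$. Expanding in $\eps$,
\[
aJ(\nu_\eps)=\eps^2\mathcal Q(\zeta)+O(\eps^3),\qquad
\mathcal Q(\zeta):=\int_0^2\zeta u'\,\dd y,\qquad u(y):=e^{-\sigma(y)}\int_0^yqe^{q\sigma}\zeta f\,\dd t .
\]
On $(0,2)$ we have $\sigma'=1$, and the definition of $f$ gives
\[
u'+u=\frac{\lambda\zeta}{\vartheta},\quad u(0)=0,\qquad\text{where }\ \vartheta:=\frac{1-(1-q)e^{-q\sigma}}q .
\]
Hence $\lambda\mathcal Q(\zeta)=\int_0^2\vartheta\,(u'+u)u'\,\dd y$. Here $\vartheta=1$ on $(0,1]$, while $\vartheta\ge12(1-e^{-4})>11$ on $(1,2)$.

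The form $\mathcal Q$ extends continuously to $L^2(0,2)$, and these identities remain valid there. Take the function $\zeta\in L^2(0,2)$ for which $u(y)=y$ on $[0,1]$ and $u(y)=1-(y-1)/3$ on $[1,2]$. On the first interval $(u'+u)u'$ has integral $3/2$. On the second it is negative and has integral $-1/6$. Therefore
\[
\lambda\mathcal Q(\zeta)\le\frac32-\frac{11}6<0 .
\]
By density and scaling there is $\zeta\in C_c^\infty((0,2))$ with $|\zeta'|\le1$ and $\mathcal Q(\zeta)<0$. For the corresponding $\nu$ we have $J(\nu_\eps)<0$ for all small $\eps>0$. So the only equilibrium is not an ESS, and by Lemma~\ref{lem:support} no ESS exists.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BBR} H.~Bar-Gera, S.~D.~Boyles, L.~Ravner, Departure time choice with parametric heterogeneity: equilibrium and instability, arXiv:2604.13831 (2026).

\bibitem{BZ} E.~Bayraktar, Y.~Zhang, A rank-based mean field game in the strong formulation, \emph{Electron. Commun. Probab.} \textbf{21} (2016), paper no.~72.

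\bibitem{BZA} D.~Bertacchi, F.~Zucca, R.~Ambrosini, The timing of life history events in presence of soft disturbances, arXiv:1504.04272 (2015).

\bibitem{BC} D.~T.~Bishop, C.~Cannings, A generalized war of attrition, \emph{J. Theoret. Biol.} \textbf{70} (1978), 85--124.

\bibitem{Bomze} I.~M.~Bomze, Dynamical aspects of evolutionary stability, \emph{Monatsh. Math.} \textbf{110} (1990), 189--206.

\bibitem{CIL} M.~G.~Crandall, H.~Ishii, P.-L.~Lions, User's guide to viscosity solutions of second order partial differential equations, \emph{Bull. Amer. Math. Soc.} \textbf{27} (1992), 1--67.

\bibitem{HS} J.~Hofbauer, W.~H.~Sandholm, Stable games and their dynamics, \emph{J. Econom. Theory} \textbf{144} (2009), 1665--1693.

\bibitem{HSS} J.~Hofbauer, P.~Schuster, K.~Sigmund, A note on evolutionary stable strategies and game dynamics, \emph{J. Theoret. Biol.} \textbf{81} (1979), 609--612.

\bibitem{IL} Y.~Iwasa, S.~A.~Levin, The timing of life history events, \emph{J. Theoret. Biol.} \textbf{172} (1995), 33--42.

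\bibitem{Kokko} H.~Kokko, Competition for early arrival in migratory birds, \emph{J. Anim. Ecol.} \textbf{68} (1999), 940--950.

\bibitem{LL} J.-M.~Lasry, P.-L.~Lions, Mean field games, \emph{Jpn. J. Math.} \textbf{2} (2007), 229--260.

\bibitem{MS} J.~Maynard Smith, \emph{Evolution and the Theory of Games}, Cambridge University Press, 1982.

\bibitem{NZ} M.~Nutz, Y.~Zhang, A mean field competition, arXiv:1708.01308 (2017).

\bibitem{OR} J.~Oechssler, F.~Riedel, Evolutionary dynamics on infinite strategy spaces, \emph{Econom. Theory} \textbf{17} (2001), 141--162.

\bibitem{VS} M.~van Veelen, P.~Spreij, Evolution in games with a continuous action space, \emph{Econom. Theory} \textbf{39} (2009), 355--376.

\end{thebibliography}

\end{document}
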